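\documentclass[a4paper,12pt]{article}

\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\YY}{\mathscr{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}

\title{\bf A sharp worst-case degree threshold for the moment-SOS hierarchy on quasi-dissipative evolution equations}
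\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quasi-dissipative evolution equations with continuous polynomial components on a compact invariant weighted $\ell^p$ ball ($p$ even) of a Hilbert space, with a deterministic initial condition. Their Liouville equation has no relaxation gap. We prove that the infinite-dimensional moment-SOS hierarchy, with harmonic degree $h\to\infty$ and algebraic degree $r\to\infty$, converges for every equation of this class if and only if $h/r$ stays bounded. In particular, the absence of a relaxation gap does not by itself imply convergence. The counterexamples have $p=6$ and depend on the chosen sequence of degrees. They are gradient flows of convex polynomials started at the minimizer, so that the solution does not move. Their relaxations nevertheless have solutions with zero residual which converge to the moments of a non-constant curve.
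\end{abstract}

\section{Introduction}

The {\it moment-SOS hierarchy} treats a nonlinear problem in two steps \cite{hkl20}. The problem is first rewritten as a linear problem on measures, which is then approximated by semidefinite programs in finitely many moments. If the first step creates no new solution, one says that there is {\it no relaxation gap}. For polynomial ordinary differential equations on a ball, convergence of the second step then follows from Putinar's theorem \cite{p93}.

For partial differential equations (PDEs), the measures can be supported on a finite-dimensional set, as in the recent work \cite{lffhk26} on semilinear parabolic equations, or on a function space. The second option was introduced in \cite{hikv23}, where convergence is proved in a setting of periodic distributions, assuming that there is no relaxation gap. Static problems on Sobolev balls are studied in \cite{hr24}, with an error bound that deteriorates with the number of Fourier modes. On a function space, a relaxation has two parameters: the {\it harmonic degree} $h$ counts the modes which are kept, and the {\it algebraic degree} $r$ bounds the degree of the test polynomials.

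Chhatoi, Henrion, Marx and Seguin \cite{chms24} proposed quasi-dissipativity as a general criterion for the absence of a relaxation gap. They describe a hierarchy which minimizes the residual of the truncated Liouville equation, and they infer its convergence from the uniqueness of the measure solution, leaving a precise statement aside \cite[Section 6.4]{chms24}. No relation between $h$ and $r$ is imposed there. This relation governs the cost: the semidefinite programs have polynomial size in $h$ when $r$ is fixed, and exponential size when $r$ is proportional to $h$. We are not aware of an earlier necessary condition linking the two degrees.

In this paper we determine for which sequences of degrees the inference is valid. We work with quasi-dissipative operators having continuous polynomial components on a compact invariant weighted $\ell^p$ ball, $p$ even, and with Dirac initial measures. If $h=O(r)$, the hierarchy converges for every such equation. For any prescribed growth $r=o(h)$, it fails for some such equation with $p=6$. The failure occurs for a maximal dissipative gradient flow started at its equilibrium, for which every Galerkin truncation gives the exact solution. A convergence guarantee for the whole class therefore requires relaxations of exponential size in the number of modes. The operator is built for this purpose and is not a local reaction-diffusion operator, see Remark \ref{rem:local}.

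The counterexample uses convex forms which are negative on pseudo-moments. Convex forms that are not sums of squares were discovered by Blekherman \cite{b09}; see \cite{s21} for an explicit one and \cite{dl11} for consequences on the finite-dimensional hierarchy. We need this defect to persist up to a degree proportional to the dimension, together with exact gradient identities, and we derive this from the lower bound of Grigoriev \cite{g01} and Schoenebeck \cite{s08} for random parity equations. It makes the stable equilibrium look unstable to the relaxation. We then show that truncated moments can leave such an equilibrium in a short time. This step is related to the loss of sharpness of auxiliary function bounds on infinite time horizons observed in \cite{fg20}. The convergence proof rests on a comparison of pseudo-moments with supremum norms, obtained with a polynomial kernel in the spirit of \cite{r95,dw12,ff21}. In the Euclidean case such comparisons are known from these references and \cite{bgglt17}.

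The paper is organized as follows. Section \ref{sec:equations} defines the class of equations, and Section \ref{sec:linear} its linear formulation and relaxations. Section \ref{sec:main} states the main results and proves convergence. The counterexample is constructed in Section \ref{sec:example}. Open questions are listed in Section \ref{sec:conclusion}, and two finite-dimensional lemmas are proved in the Appendix.

\section{Polynomial quasi-dissipative equations}\label{sec:equations}

Let $\HH$ be a real Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_k)_{k\geq0}$. We write $z_k:=\scal{z}{e_k}$, and $\Pi_h$ is the projection on the span of $e_0,\dots,e_h$. Given an even integer $p\geq2$ and positive numbers $\sigma_k$, let $\VV$ be the Banach space of sequences such that
\[
\|z\|_\VV^p:=\sum_{k\geq0}(z_k/\sigma_k)^p<\infty .
\]
We assume that its unit ball $\YY$ is a compact subset of $\HH$. Thus $\YY$ is the compact superlevel set of a single polynomial, as in \cite[Section 6.2]{chms24}. It always carries the topology of $\HH$, which on $\YY$ is that of coordinatewise convergence. We have $\VV\subset\HH\subset\VV'$, and $\scal{\cdot}{\cdot}$ also denotes the duality pairing. Unlike in \cite{chms24}, the small space of this triple need not be a Hilbert space.

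Consider the evolution equation
\begin{equation}\label{ode}
\dot y(t)=f(y(t)),\qquad y(0)=y^0\in\YY,\qquad t\in[0,1],
\end{equation}
where $f:\YY\to\VV'$ has components $f_k:=\scal{f(\cdot)}{e_k}$. A solution is a continuous curve in $\YY$ satisfying \eqref{ode} in each coordinate.

\begin{definition}[Admissible operator]\label{def:adm}
A bounded map $f:\YY\to\VV'$ is admissible if the following holds.
\begin{itemize}
\item[\rm(A1)] Each $f_k$ is continuous on $\YY$, and there is $D\geq1$ such that all the functions $f_k\circ\Pi_h$ are polynomials of degree at most $D$.
\item[\rm(A2)] There is $\omega\geq0$ such that $\scal{f(z)-f(z')}{z-z'}\leq\omega|z-z'|^2$ for all $z,z'\in\YY$.
\item[\rm(A3)] If $z$ is finitely supported and $\|z\|_\VV=1$, then $\sum_k\sigma_k^{-p}z_k^{p-1}f_k(z)\leq0$.
\end{itemize}
\end{definition}

Condition (A2) is quasi-dissipativity. Condition (A3) expresses positive invariance: by Nagumo's criterion, the solution of the Galerkin system
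\begin{equation}\label{galerkin}
\dot y^h=\Pi_hf(y^h),\qquad y^h(0)=\Pi_hy^0
\end{equation}
stays in $\YY$. For example, $f(y)=\partial_{xx}y-y^3$ is admissible on the balls centered at zero of $H^1$ of the circle, with $\HH=L^2$, the real Fourier basis and $p=2$.

\section{Linear measure formulation and its relaxations}\label{sec:linear}

\subsection{The Liouville equation}

An occupation measure $\mu$ on $[0,1]\times\YY$ and a terminal measure $\mu_1$ on $\YY$, both finite and positive, solve the Liouville equation if
\begin{equation}\label{liouville}
\int\Big(\partial_t\phi+\sum_kf_k\,\partial_k\phi\Big)d\mu=\int\phi(1,\cdot)\,d\mu_1-\phi(0,y^0)
\end{equation}
for every polynomial $\phi$ in $t$ and finitely many coordinates. The next lemma is the counterpart of \cite[Corollary 1]{chms24} for our class. We prove it directly.

\begin{lemma}[No relaxation gap]\label{lem:nogap}
If $f$ is admissible, then \eqref{ode} has a unique solution $y$, and the only solution of \eqref{liouville} is $\mu=dt\,\delta_{y(t)}$, $\mu_1=\delta_{y(1)}$.
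\end{lemma}

\begin{proof}
Each coordinate of $y^h$ in \eqref{galerkin} is Lipschitz, uniformly in $h$. A subsequence converges coordinatewise, and by (A1) its limit $y$ solves \eqref{ode}, with coordinates of class $C^1$. The associated measures solve \eqref{liouville}.

Let $(\mu,\mu_1)$ be any solution of \eqref{liouville}. Testing with powers of $t$ shows that $\mu_1$ has mass one and that the time marginal of $\mu$ is $dt$. By approximation, the coefficients of $\phi$ may be $C^1$ functions of time. Take $\phi=\chi(t)|\Pi_h(z-y(t))|^2$ with $\chi(t):=e^{-(2\omega+1)t}$. The maps $\Pi_h$ are contractions of $\VV$ converging strongly to the identity, and $f$ is bounded. Letting $h\to\infty$, dominated convergence and (A2) give
\[
\chi(1)\int|z-y(1)|^2d\mu_1+\int\chi(t)|z-y(t)|^2d\mu\leq0 .
\]
This proves both uniqueness statements.
\end{proof}

\subsection{Moment-SOS hierarchy}

We use the hierarchy of \cite[Section 6]{chms24}, written with Riesz functionals. Let $r\geq\max\{p,D\}$. The unknowns of {\it relaxation $(h,r)$} are linear functionals $\ell$ and $\ell_1$ on the polynomials of degree at most $2r$ in $(t,z_0,\dots,z_h)$ and in $(z_0,\dots,z_h)$ respectively. The moment and localizing constraints are
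\begin{equation}\label{lmi}
\ell(gP^2)\geq0\quad\text{for } g\in\{1,\ t(1-t),\ 1-\|\Pi_hz\|_\VV^p\}\text{ and }\deg(gP^2)\leq2r,
\end{equation}
together with the same constraints on $\ell_1$, without $t(1-t)$. The relaxation minimizes the sum of the squares of the residuals
\begin{equation}\label{residual}
\ell\Big(\partial_t\phi+\sum_{k\leq h}(f_k\circ\Pi_h)\,\partial_k\phi\Big)-\ell_1(\phi(1,\cdot))+\phi(0,y^0)
\end{equation}
over the monomials $\phi$ of degree at most $r$ in $(t,z_0,\dots,z_h)$.

For admissible $f$, the moments of the Galerkin solution have zero residuals. Hence the {\it solutions} of the relaxation are exactly the pairs satisfying \eqref{lmi} for which all the residuals vanish. They satisfy $\ell(1)=\ell_1(1)=1$.

\begin{definition}[Convergence]
A sequence $(\ell^i,\ell^i_1)$ converges to a curve $y$ if
\[
\ell^i(\phi)\to\int_0^1\phi(t,y(t))\,dt,\qquad \ell_1^i(\phi(1,\cdot))\to\phi(1,y(1))
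\]
for every monomial $\phi$. The hierarchy converges along $(h_i,r_i)$ if every sequence of solutions of the relaxations $(h_i,r_i)$ converges to the solution of \eqref{ode}.
\end{definition}

\section{Main result: a sharp degree threshold}\label{sec:main}

\begin{theorem}\label{thm:conv}
Let $f$ be admissible and $y^0\in\YY$. If $h_i\to\infty$ and $\sup_ih_i/r_i<\infty$, then the hierarchy converges along $(h_i,r_i)$.
\end{theorem}

To state the converse, let $b^*$ solve
\begin{equation}\label{bstar}
\dot b^*=\Phi(b^*),\qquad b^*(0)=0,\qquad \Phi(b):=\tfrac12(1+b)-4b(1+b^2).
\end{equation}
This function stays in $[0,1/4]$, where $\Phi(b)\geq\frac12-4b$. Hence $b^*(1)\geq(1-e^{-4})/8>0.12$.

\begin{theorem}\label{thm:div}
Let $\rho:\N\to\N$ satisfy $\rho(h)/h\to0$. There are a space $\VV$ with $p=6$ and a continuous convex polynomial $\cE$ of degree $12$ on $\VV$, with unique minimizer $0$, having the following properties.
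\begin{itemize}
\item[\rm(i)] The operator $f:=-\cE'$ is admissible with $\omega=0$ and $D=11$. On the dense domain $\{z\in\VV:f(z)\in\HH\}$ it is maximal dissipative in $\HH$.
\item[\rm(ii)] Let $y^0=0$, so that the solution of \eqref{ode} is identically zero. For all large $h$ there is a pair $(\ell^h,\ell^h_1)$ whose restrictions solve all the relaxations $(h,r)$ with $11\leq r\leq\rho(h)$. As $h\to\infty$, these pairs converge to the curve $t\mapsto b^*(t)e_0$.
\end{itemize}
\end{theorem}

The true moments also solve these relaxations. However, the residual cannot tell the two solutions apart, and in the limit both are moments of Dirac measures. If one bounds $\scal{y(1)}{e_0}=0$ from above by maximizing $\ell_1(z_0)$ over the solutions, the bound exceeds $0.12$ for all large $h$.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Let $h_i\to\infty$ and $r_i\to\infty$. The hierarchy converges along $(h_i,r_i)$ for every set $\YY$ as in Section \ref{sec:equations}, every admissible operator and every $y^0\in\YY$ if and only if $\sup_ih_i/r_i<\infty$.
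\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:conv}. If $h_i/r_i$ is unbounded, take a subsequence along which $h_i$ increases strictly and $r_i/h_i\to0$. Apply Theorem \ref{thm:div} with $\rho(h_i):=r_i$ on this subsequence and $\rho:=0$ elsewhere.
\end{proof}

The moment matrix has size $\binom{h+2+r}{r}\geq2^{\min\{h,r\}}$, which is exponential in $h$ when $h/r$ is bounded.

Theorem \ref{thm:conv} relies on the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:compare}
Given an even $p\geq2$ and $D,K\geq1$, there are constants $C$ and $r_0$ with the following property. Let $r\geq r_0$ and $n\leq Kr$. Let $\ell$ be a linear functional on the polynomials of degree at most $2r$ in $x\in\R^n$, with $\ell(1)=1$, nonnegative on those of the form $P^2$ or $(1-\sum_ix_i^p)P^2$. Then
\[
|\ell(P)|\leq C\max\Big\{|P(x)|:\sum_ix_i^p\leq1\Big\}\quad\text{whenever }\deg P\leq D .
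\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $(\ell^i,\ell^i_1)$ be solutions, and put $x_k:=z_k/\sigma_k$. The univariate polynomial $\frac2px^p-x^2+1-\frac2p$ is nonnegative, hence a sum of squares (SOS). So $1-x_k^2$ is $\frac2p(1-\|\Pi_hz\|_\VV^p)$ plus an SOS, for $k\leq h$. Also $1-t^2=2t(1-t)+(1-t)^2$. By \eqref{lmi}, induction and the Cauchy--Schwarz inequality,
\begin{equation}\label{monobound}
|\ell^i(t^mz^\alpha)|\leq\sigma^\alpha\quad\text{if } m+|\alpha|+p\leq r_i,
\end{equation}
and likewise for $\ell^i_1$. Thus every subsequence has a further subsequence which converges on all monomials, and it suffices to identify the limit.

For each $H$, the limit of $\ell^i$ is nonnegative on the Archimedean quadratic module of $\R[t,z_0,\dots,z_H]$ generated by $t(1-t)$ and $1-\|\Pi_Hz\|_\VV^p$. By Putinar's theorem \cite{p93}, on this ring it is integration against a unique probability measure on $[0,1]\times\Pi_H\YY$. These measures are consistent, so they are the marginals of a measure $\mu$ on $[0,1]\times\YY$. We obtain $\mu_1$ in the same way.

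Fix a monomial $\phi$ in $t,z_0,\dots,z_{k_0}$. Since $\Pi_Hz\to z$ uniformly on the compact set $\YY$, condition (A1) gives
\[
\eta_H:=\max_{k\leq k_0}\ \max_{\YY}|f_k-f_k\circ\Pi_H|\to0\quad\text{as } H\to\infty .
\]
For $h_i\geq H$ and $k\leq k_0$, the polynomial $R_k:=f_k\circ\Pi_{h_i}-f_k\circ\Pi_H$ is bounded by $\eta_H$ on $\YY$. Apply Lemma \ref{lem:compare} in degree $2D$ with $n=h_i+1$. For large $i$ we get
\begin{equation}\label{tail}
|\ell^i(R_k\,\partial_k\phi)|\leq\ell^i(R_k^2)^{1/2}\,\ell^i((\partial_k\phi)^2)^{1/2}\leq C_\phi\,\eta_H,
\end{equation}
with $C_\phi$ independent of $i$ and $H$. The residual \eqref{residual} vanishes. Letting first $i\to\infty$ and then $H\to\infty$ in it, we find that $(\mu,\mu_1)$ solves \eqref{liouville}. Lemma \ref{lem:nogap} identifies the limit.
\end{proof}

\begin{remark}\label{rem:local}
The bound on $h/r$ is used only in \eqref{tail}. If the coefficients of each $f_k$ satisfy $\sum_\alpha|f_{k,\alpha}|\sigma^\alpha<\infty$, then \eqref{monobound} controls this term, and the hierarchy converges whenever $h_i,r_i\to\infty$. This applies to admissible polynomial reaction-diffusion operators on the circle, in the Fourier basis, when $\sum_k\sigma_k<\infty$.
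\end{remark}

\section{A convex gradient flow with spurious solutions}\label{sec:example}

This section proves Theorem \ref{thm:div}. Derivatives are written $F'(x)[w]$ and $F''(x)[w,w']$. We use repeatedly the following consequence of polarization: if two symmetric bilinear forms satisfy $|B[w,w]|\leq A[w,w]$ for all $w$, then $B[w,w']^2\leq A[w,w]\,A[w',w']$.

\subsection{Finite-dimensional blocks}

A {\it pseudo-expectation of order $r$} is a linear functional $\pE$ on the polynomials of degree at most $2r$ in variables $\xi_i$, nonnegative on squares, with $\pE1=1$. It {\it satisfies} an equation $g=0$ if $\pE(gP)=0$ whenever $\deg(gP)\leq2r$. For a vector $x$, let $x^5$ be its entrywise fifth power.

\begin{definition}[Block]\label{def:block}
An $(\eps,r)$-block of dimension $d$ consists of positive weights $\pi_1,\dots,\pi_d$ with sum one, forms $N$ and $Q$ of degree six on $\R^d$, and a pseudo-expectation $\pE$ of order $r$, such that, with $M(x):=\sum_i\pi_ix_i^6$ and for all $x,w\in\R^d$:
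\begin{itemize}
\item[\rm(B1)] $M(x)/36\leq N(x)\leq M(x)$;
\item[\rm(B2)] $|Q''(x)[w,w]|\leq\eps N''(x)[w,w]$;
\item[\rm(B3)] $|Q'(x)[x^5]|\leq\eps N'(x)[x^5]$ and $N'(x)[x^5]\geq6N(x)^{5/3}$;
\item[\rm(B4)] $\pE$ satisfies $\xi_i^2=1$, $N(\xi)=Q(\xi)=1$ and $\partial_iN(\xi)=\partial_iQ(\xi)=6\pi_i\xi_i$ for all $i$.
\end{itemize}
\end{definition}

By (B2) and Euler's identity, the forms $\eps N\pm Q$ are convex and $|Q|\leq\eps N$. So $Q$ is negligible compared with $N$ at every real point, whereas for $\pE$ the two forms have the same value and the same gradient.

\begin{lemma}\label{lem:block}
For every $\eps>0$ there is $C_\eps$ such that, for every $r\geq1$, there is an $(\eps,r)$-block of dimension at most $C_\eps r$.
\end{lemma}

The proof is in the Appendix.

\subsection{The operator}

Enlarging $\rho$, we may assume that it is nondecreasing, at least $11$, and unbounded. Let $r_j:=\rho(2^{j+2})$. Since $r_j/2^j\to0$, there are $j_0\geq1$ and numbers $\eps_j\in(0,1/4]$, $j\geq j_0$, such that
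\[
\eps_j\to0,\qquad C_{\eps_j}r_j\leq2^j .
\]
This is the only place where $\rho(h)=o(h)$ is used. For each $j\geq j_0$ take an $(\eps_j,r_j)$-block $(\pi^j,N_j,Q_j,\pE_j)$ of dimension at most $2^j$, with associated form $M_j$.

Distribute the modes $k\geq1$ consecutively among the blocks, so that block $j$ ends before mode $2^{j+1}$. If mode $k$ is the $i$-th one of block $j$, define the variable $x^j_i$ by
\[
z_k=(\pi^j_i/L_j)^{1/2}\,x^j_i .
\]
The numbers $L_j\geq(36\cdot2^j)^3$ are fixed in Section \ref{sec:proofdiv}. Set
\[
\|z\|_\VV^6:=\tfrac12\Big(z_0^6+\sum_jM_j(x^j)\Big).
\]
By Jensen's inequality, block $j$ contributes at most $M_j^{1/3}/L_j$ to $|z|^2$. Hence $\YY$ is bounded in $\HH$ with uniformly small tails. It is closed by Fatou's lemma, so it is compact.

With $N_j$ and $Q_j$ evaluated at $x^j$, define
\[
\cN:=\sum_j\eps_jN_j,\qquad \cQ:=\sum_jQ_j,\qquad \Theta:=1+z_0^2+\cN,
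\]
\[
\cE:=\Theta^2-z_0\cQ+\sum_j\big(N_j^2+N_j-2Q_j\big).
\]
The forms $\cN$, $\cQ$, $\sum_jN_j$ and $\sum_jN_j^2$ are bounded on $\YY$. By polarization, $\cE$ is a continuous polynomial of degree $12$ on $\VV$, and $f:=-\cE'$ is bounded from $\YY$ to $\VV'$. Equation \eqref{ode} reads
\begin{equation}\label{flow}
\begin{split}
\dot z_0&=\cQ-4z_0\Theta,\\
\dot x^j_i&=-\frac{L_j}{\pi^j_i}\Big((1+2\eps_j\Theta+2N_j)\,\partial_iN_j-(2+z_0)\,\partial_iQ_j\Big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:operator}
The polynomial $\cE$ is convex with unique minimizer $0$, and statement {\rm(i)} of Theorem \ref{thm:div} holds.
\end{lemma}

\begin{proof}
{\it Convexity.} The terms $N_j^2$ and $N_j-2Q_j$ are convex by (B2). Consider a direction with component $\lambda$ along $z_0$ and $w$ along the blocks, and put $A:=\cN''(x)[w,w]\geq0$. By (B2), $|\cQ''(x)[w,w]|\leq A$. Euler's identities give $\cQ''(x)[x,w]=5\cQ'(x)[w]$ and $\cN''(x)[x,x]=30\cN$, so that $\cQ'(x)[w]^2\leq\frac65\cN A$. The second derivatives in this direction therefore satisfy
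\[
|(z_0\cQ)''|\leq\tfrac65\cN\lambda^2+(1+|z_0|)A\leq2\Theta(2\lambda^2+A)\leq(\Theta^2)'' .
\]
Thus $\cE$ is convex, and (A2) holds with $\omega=0$.

{\it Maximality.} From $|Q_j|\leq\eps_jN_j$ and (B1) we get
\[
\cE\geq1+z_0^2+\tfrac1{72}\sum_jM_j,\qquad \cE(0)=1 .
\]
So $0$ is the unique minimizer, and $\cE$ is coercive on the reflexive space $\VV$. For $g\in\HH$, the function $\cE(z)+\frac12|z-g|^2$ has a minimizer in $\VV$, which satisfies $z=f(z)+g$. This is maximality. The domain is dense because, by \eqref{flow}, $f$ maps finitely supported vectors to finitely supported vectors.

{\it Condition {\rm(A1)}.} On $\YY$, the tails $j>J$ of the series $\cN$ and $\cQ$ are bounded by $2\sup_{j>J}\eps_j$. Hence $\cN$ and $\cQ$ are continuous on $\YY$, and so is each component in \eqref{flow}.

{\it Condition {\rm(A3)}.} Let $z$ be finitely supported with $z_0^6+\sum_jM_j=2$. We have $\eps_j|2+z_0|\leq1+2\eps_j\Theta$. By (B3), the derivative of $\frac16(z_0^6+\sum_jM_j)$ along \eqref{flow} is at most
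\[
|z_0|^5\big(\cN-4|z_0|\Theta\big)-12\sum_jL_jN_j^{8/3}.
\]
If $|z_0|\geq1/4$, both terms are nonpositive. Otherwise the first term is at most $\cN\leq1/2$, and $\sum_jM_j\geq1$. Then $M_j\geq2^{-j}$ for some $j$, so that $L_jN_j^{8/3}\geq1$ and the expression is negative.
\end{proof}

\subsection{Leaving the equilibrium}

Fix a block $j$ and drop its index. Let $Z(a,b,\xi)$ be the vector with $z_0=b$, $x^j=a\xi$, and all other blocks equal to zero. Substitute it in \eqref{flow} and use the equations in (B4). This gives the planar system
\begin{equation}\label{planar}
\dot a=6La^5B(a,b),\qquad \dot b=G(a,b),
\end{equation}
where
\[
\theta:=1+b^2+\eps a^6,\qquad B:=1+b-2a^6-2\eps\theta,\qquad G:=a^6-4b\theta .
\]
More precisely, $f(Z(a,b,\xi))-Z(6La^5B,G,\xi)$ is, in each coordinate, a sum of multiples of the equations in (B4), each of degree at most $11$ in $\xi$. System \eqref{planar} does not involve the parameters of the other blocks.

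On the rectangle $\mathscr R:=[0,1]\times[0,1/4]$ we have $1\leq\theta\leq21/16$. It follows that $B>0$ for $a\leq1/2$, $B<0$ for $a=1$, $G\geq0$ for $b=0$, and $G\leq0$ for $b=1/4$. So $\mathscr R$ is positively invariant, and the origin is an {\it unstable} equilibrium of \eqref{planar}. Let
\[
\cA:=\partial_t+6La^5B\,\partial_a+G\,\partial_b .
\]
The next lemma shows that, for test polynomials of bounded degree, all the mass can leave the origin in a time of order $1/L$.

\begin{lemma}\label{lem:takeoff}
Fix $\eps\in(0,1/4]$ and $r\geq1$. There are finitely many points $(s_i,a_i,\beta_i)$ with $s_i,\beta_i\geq0$ and $0<a_i<1$, and for all large $L$ there are weights $\lambda_i,\nu_i\geq0$, bounded as $L\to\infty$, such that
\begin{equation}\label{takeoff}
V(0,0,0)=\sum_i\lambda_iV(q_i)-\frac1L\sum_i\nu_i\,\cA V(q_i),\qquad q_i:=\Big(\frac{s_i}L,a_i,\frac{\beta_i}L\Big),
\end{equation}
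for every polynomial $V(t,a,b)$ of degree at most $r$. In particular $\sum_i\lambda_i=1$.
\end{lemma}

\begin{proof}
Put $U(s,a,\beta):=V(s/L,a,\beta/L)$. Then $\cA V/L$ becomes $\cA_LU$, where
\[
\cA_L:=\partial_s+6a^5B(a,\beta/L)\,\partial_a+G(a,\beta/L)\,\partial_\beta .
\]
As $L\to\infty$ the coefficients converge to those of $\cA_\infty:=\partial_s+6a^5B(a,0)\partial_a+a^6\partial_\beta$. The function $B(a,0)=1-2\eps-2(1+\eps^2)a^6$ has a simple zero $\bar a\in(0,1)$. The curve
\[
\Gamma:=\{(a,\beta(a)):0<a<\bar a\},\qquad \beta(a):=\int_0^a\frac{\alpha\,d\alpha}{6B(\alpha,0)},
\]
is an orbit of the limit system, and it tends to the origin in backward time.

No nonzero polynomial $W$ vanishes on $\Gamma$. Indeed, after dividing by a power of $\bar a-a$, we may assume that $W(\bar a,\cdot)\neq0$. As $a\to\bar a$, the function $\beta(a)$ tends to infinity logarithmically. If $W$ vanished on $\Gamma$, we would have $W(\bar a,\beta(a))=O\big((\bar a-a)\beta(a)^{\deg W}\big)\to0$, which is impossible.

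In the dual of the space of polynomials of degree at most $r$, let $\mathscr K$ be the convex cone generated by the functionals
\[
U\mapsto U(q),\qquad U\mapsto-\cA_\infty U(q),\qquad q\in[0,\infty)\times\Gamma .
\]
We claim that the evaluation $\delta_0$ at the origin is an interior point of $\mathscr K$. Otherwise, separation gives $U\neq0$ with $U(0,0,0)\leq0$, and with $U\geq0$ and $\cA_\infty U\leq0$ on $[0,\infty)\times\Gamma$. Take $\zeta\in\Gamma$, and let $\zeta_{-s}$ be the point of the orbit $s$ time units earlier. Then
\[
0\leq U(s,\zeta)\leq U(0,\zeta_{-s})\longrightarrow U(0,0,0)\leq0\quad\text{as } s\to\infty .
\]
The polynomial $s\mapsto U(s,\zeta)$ tends to zero, so it vanishes identically. By the previous paragraph, applied to the coefficient of each power of $s$, we get $U=0$. This contradiction proves the claim.

Choose finitely many generators spanning the dual space. Subtracting a small positive multiple of their sum from $\delta_0$ leaves a point of $\mathscr K$. Hence $\delta_0$ is a combination, with strictly positive coefficients, of a finite spanning family of generators. For large $L$, replacing $\cA_\infty$ by $\cA_L$ is a small perturbation of this family. So $\delta_0$ is a combination of the perturbed family, with coefficients converging to the original ones. This is \eqref{takeoff}.
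\end{proof}

For large $L$ the points $q_i$ lie in $[0,1]\times\mathscr R$. Let $(a_i(t),b_i(t))$, $s_i/L\leq t\leq1$, be the solution of \eqref{planar} issued from $q_i$. Define positive measures on $[0,1]\times\mathscr R$ and on $\mathscr R$ by
\[
\kappa:=\frac1L\sum_i\nu_i\delta_{q_i}+\sum_i\lambda_i\int_{s_i/L}^1\delta_{(t,a_i(t),b_i(t))}\,dt,\qquad
\kappa_1:=\sum_i\lambda_i\delta_{(a_i(1),b_i(1))} .
\]
By \eqref{takeoff} and the chain rule,
\begin{equation}\label{planarliouville}
\int\cA V\,d\kappa=\int V(1,\cdot)\,d\kappa_1-V(0,0,0)\quad\text{if }\deg V\leq r .
\end{equation}

\begin{lemma}\label{lem:slow}
For $L$ large enough, $|b_i(t)-b^*(t)|\leq500\,\eps$ for all $i$ and all $t\in[s_i/L,1]$.
\end{lemma}

\begin{proof}
Along a solution of \eqref{planar} with $a>0$ we have $B=-\frac1{24L}\frac d{dt}a^{-4}$. Since $a^6=\frac12(1+b)-\eps\theta-\frac12B$, we obtain
\[
\dot b=\Phi(b)-\eps(\theta+4ba^6)+\frac1{48L}\frac d{dt}a^{-4}.
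\]
The middle term is at most $3\eps$ in absolute value. We have $a_i(t)\geq\min\{a_i,1/2\}$, a positive bound independent of $L$, so the integral of the last term is $O(1/L)$. The initial error $|b_i(s_i/L)-b^*(s_i/L)|$ is also $O(1/L)$. As $|\Phi'|\leq5$ on $[0,1/4]$, Gr\"onwall's lemma gives $|b_i-b^*|\leq e^5(3\eps+O(1/L))$, and $3e^5<500$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:div}}\label{sec:proofdiv}

For each $j$, apply the preceding construction with $(\eps_j,r_j)$. Fix $L_j\geq(36\cdot2^j)^3$ so large that \eqref{planarliouville} and Lemma \ref{lem:slow} hold, and that $\max_is_i/L_j$ and $\sum_i\nu_i/L_j$ are at most $\eps_j$. Statement (i) is Lemma \ref{lem:operator}.

For large $h$, choose $j$ with $2^{j+1}\leq h<2^{j+2}$. Then $\Pi_h$ keeps all of block $j$, and $\rho(h)\leq r_j$. With the objects attached to this block, define on polynomials of degree at most $2r_j$
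\[
\ell^h(\phi):=\int\pE\,\phi(t,Z(a,b,\xi))\,d\kappa,\qquad
\ell^h_1(\psi):=\int\pE\,\psi(Z(a,b,\xi))\,d\kappa_1 .
\]

{\it Positivity.} The constraints \eqref{lmi} with $g=1$ and $g=t(1-t)$ hold because $\pE$ is nonnegative on squares. Since $\pE$ satisfies $\xi_i^2=1$,
\[
\pE\big((1-\|Z\|_\VV^6)P^2\big)=\big(1-\tfrac12(a^6+b^6)\big)\,\pE(P^2)\geq0\quad\text{on }\mathscr R .
\]
This gives the remaining constraint, for both functionals.

{\it Residuals.} Let $\deg\phi\leq r_j$, and put $V(t,a,b):=\pE\,\phi(t,Z(a,b,\xi))$. This is a polynomial of degree at most $r_j$, and $V(0,0,0)=\phi(0,0)$. Since $r_j+10\leq2r_j$, the identity stated after \eqref{planar} can be used under $\pE$. By the chain rule,
\[
\pE\Big[\Big(\partial_t\phi+\sum_{k\leq h}(f_k\circ\Pi_h)\,\partial_k\phi\Big)(t,Z(a,b,\xi))\Big]=\cA V(t,a,b).
\]
So the residual \eqref{residual} vanishes by \eqref{planarliouville}.

{\it Limit.} As $h\to\infty$, block $j$ moves beyond every fixed mode. Hence both functionals eventually vanish on each monomial containing some $z_k$ with $k\geq1$. For a monomial in $(t,z_0)$, Lemma \ref{lem:slow} and the choice of $L_j$ show that their values differ by $O(\eps_j)$ from the moments of $b^*(t)e_0$. Since $\eps_j\to0$, statement (ii) follows. \hfill$\Box$

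\begin{remark}
These solutions survive many additional constraints. Let $g$ be a polynomial in $z_0,\dots,z_h$, nonnegative on $\YY$ and even in each $z_k$ with $k\geq1$. Modulo $\xi_i^2=1$, the polynomial $g(Z(a,b,\xi))$ equals its value at $\xi=(1,\dots,1)$, which is nonnegative on $\mathscr R$. So the localizing constraint of $g$ holds too. This covers all centered ellipsoids and boxes containing $\YY$ with axes along the basis, and products of such constraints.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Uniqueness for the Liouville equation is a statement about measures, while a relaxation handles pseudo-moments. When $h/r$ is large, the high modes of a pseudo-moment sequence can exert on the low modes a force that no measure can produce. For admissible operators and Dirac initial data, a bounded ratio $h/r$ rules this out, and no weaker condition on the degrees does so for the whole class.

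Several questions remain open. Theorem \ref{thm:conv} holds for every even $p$, but our counterexample has $p=6$, and we do not know the threshold for the subclass $p=2$, or for semilinear operators. The constants $L_j$ come from a separation argument, and we have no bound on their growth. Finally, it would be useful to find conditions, weaker than the one of Remark \ref{rem:local}, under which a small algebraic degree suffices.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:compare}}

Constants denoted by $C$ depend only on $p,D,K$. Note that if $B$ and $A-B$ are SOS, then so is $A^k-B^k$.

{\it Step 1: the case $n\leq r/80$.} Rescale the variables so that the constraint is $S(x):=\frac1n\sum_ix_i^p\leq1$. Let $m:=\lfloor r/2\rfloor\geq40n$, and take $r_0$ so large that $m\geq pD$ and $2m+p\leq2r$. The identity
\[
1-\frac{|x|^2}n=\frac2p(1-S)+\frac1n\sum_i\Big(\frac2px_i^p-x_i^2+1-\frac2p\Big)
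\]
gives by induction $\ell(|x|^{2k})\leq n^k$ for $k\leq m$. Similarly $\ell(S^k)\leq1$ for $k\leq D$.

For $y\in\R^n$, expand $\exp(x\cdot y/2-|x|^2/4)=\sum_kG_k(x,y)$, with $G_k$ homogeneous of degree $k$ in $x$. Consider the seminorm $\|P\|_\ell:=\ell(P^2)^{1/2}$. Since $|x|^2|y|^2-(x\cdot y)^2$ is SOS in $x$, we have $\|(x\cdot y)^i|x|^{2j}\|_\ell\leq|y|^in^{i/2+j}$ for $i+2j\leq m$. Therefore
\[
2^k\|G_k(\cdot,y)\|_\ell\leq\sum_{i+2j=k}\frac{(\sqrt n|y|)^i\,n^j}{i!\,j!}\leq e^{\sqrt n|y|+n},\qquad k\leq m .
\]
Let $\gamma$ be the standard Gaussian measure, $g$ a vector with law $\gamma$, and
\[
\varrho(y):=\ell\Big(\Big(\sum_{k\leq m}G_k(\cdot,y)\Big)^2\Big)\geq0 .
\]
Let $F$ be a polynomial of degree at most $m$. The function $\int F(y)e^{x\cdot y-|x|^2/2}d\gamma(y)=\E F(x+g)$ equals its Taylor polynomial of degree $m$, namely $\sum_{k+l\leq m}\int FG_kG_l\,d\gamma$. Estimating the other terms of $\varrho$ by the Cauchy--Schwarz inequality yields
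\begin{equation}\label{gauss}
\Big|\int F\varrho\,d\gamma-\ell\big(\E F(x+g)\big)\Big|\leq\sum_{s>m}\frac{s+1}{2^s}\int|F|\,e^{2\sqrt n|y|+2n}d\gamma\leq\|F\|_{L^2(\gamma)} .
\end{equation}
For the last inequality, the series equals $(m+3)2^{-m}\leq2^{-20n}$. The integral is at most $e^{10n}2^{n/4}\|F\|_{L^2(\gamma)}\leq2^{15n}\|F\|_{L^2(\gamma)}$, because $4\sqrt n|y|\leq|y|^2/4+16n$ and $\int e^{|y|^2/4}d\gamma=2^{n/2}$.

Now let $\deg P\leq D$ and $|P|\leq1$ on $\{S\leq1\}$. Given $y,y'$, put $R:=1+S(y)^{1/p}+S(y')^{1/p}$. The polynomial $(\alpha,\alpha')\mapsto P((\alpha y+\alpha'y')/R)$ is bounded by one on $[-1,1]^2$, so its coefficients are bounded by $C$. Hence $|P(y+\sqrt{-1}\,y')|\leq CR^D$.

The real polynomial $F(y):=\E P(y+\sqrt{-1}\,g)$ satisfies $\E F(x+g)=P(x)$, since non-constant monomials of a standard complex Gaussian vector have mean zero. By Jensen's inequality, the moments of $S(g)$ are bounded independently of $n$. So $|F|\leq CF_0$ with $F_0:=1+S^D$, and $\|F_0\|_{L^2(\gamma)}\leq C$. Applying \eqref{gauss} to $F$ and to $F_0$, and using $\varrho\geq0$, we get
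\[
|\ell(P)|\leq C\int F_0\varrho\,d\gamma+C\leq C\,\ell\big(\E F_0(x+g)\big)+C .
\]
For fixed $g$, the polynomial $2^{p-1}(S(x)+S(g))-S(x+g)$ is a sum of nonnegative univariate polynomials, hence SOS. Thus $\ell(S(x+g)^D)\leq2^{(p-1)D}(1+S(g))^D$. Taking expectations gives $|\ell(P)|\leq C$.

{\it Step 2: the case $n\leq Kr$.} Split the variables into $\lceil160KD\rceil$ groups whose sizes differ by at most one. If $r\geq160D$, any $D$ groups contain at most $r/80$ variables in total. For a set $J$ of groups, let $P_J$ be obtained from $P$ by setting the other variables to zero. Each monomial of $P$ involves at most $D$ groups, so by inclusion-exclusion
\[
P=\sum_{|I|\leq D}\ \sum_{J\subset I}(-1)^{|I\setminus J|}P_J .
\]
This sum has at most $C$ terms, and the maximum of $|P_J|$ on the ball is at most that of $|P|$. The restriction of $\ell$ to the variables of $J$ satisfies the hypotheses of Step 1, since the omitted terms $x_i^p$ are squares. The lemma follows. \hfill$\Box$

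\subsection*{Proof of Lemma \ref{lem:block}}

{\it Step 1: random parity equations.} Let $K\geq6$ and $\tau$ be integers, with $\tau$ large in terms of $K$, and put $\Delta:=K\tau$. Draw independently and uniformly $2\Delta n$ three-element subsets $c$ of $\{1,\dots,n\}$, called clauses, and signs $s_c=\pm1$. Let $T_c(v,w,w')$ be the mean of $v_iw_jw'_k$ over the six orderings $(i,j,k)$ of $c$. For all large $n$, the following properties hold together with positive probability.
\begin{itemize}
\item[(a)] There is a pseudo-expectation of order $\lfloor\alpha n\rfloor$ satisfying $\xi_i^2=1$ for all $i$ and $s_c\prod_{i\in c}\xi_i=1$ for all $c$, where $\alpha>0$ depends only on $\Delta$.
\item[(b)] $|\sum_cs_cT_c(v,w,w')|\leq4\sqrt\Delta\,n$ for all $v,w,w'\in[-1,1]^n$.
\item[(c)] For every set $S$ with $|S|\leq6n/K^4$, at most $\tau|S|$ clauses have two or more elements in $S$.
\end{itemize}
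That (a) holds with probability tending to one is the theorem of Grigoriev and Schoenebeck \cite{g01,s08}. By multilinearity it suffices to check (b) on sign vectors, so by Hoeffding's inequality it fails with probability at most $2\cdot8^ne^{-4n}$. The probability that (c) fails for some set of size $s\geq1$ is at most
\[
\binom ns\binom{2\Delta n}{\tau s}\Big(\frac{3s^2}{n^2}\Big)^{\tau s}
\leq\Big[\frac{en}s\Big(\frac{6eKs}n\Big)^{\tau}\Big]^s
\leq\Big[6e^2K\Big(\frac{36e}{K^3}\Big)^{\tau-1}\Big]^s\leq4^{-s}
\]
for large $\tau$. These bounds sum to at most $1/3$.

Fix an outcome satisfying (a)--(c). As long as some variable belongs to fewer than $\Delta$ remaining clauses, delete it together with these clauses. At most $\Delta n$ clauses are deleted. We are left with a set $I$ of variables and the $m\in[\Delta n,2\Delta n]$ clauses contained in $I$, each $i\in I$ belonging to $d_i\geq\Delta$ of them. Properties (a)--(c) persist; for (b), set the deleted variables to zero. Let $\av$ be the average over the remaining clauses, and for $w\in\R^I$ put
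\[
T:=\av s_cT_c,\qquad |w_c|^2:=\frac13\sum_{i\in c}w_i^2,\qquad \|w\|^2:=\av|w_c|^2=\sum_i\frac{d_i}{3m}w_i^2 .
\]

{\it Step 2: a trilinear estimate.} Given $\delta>0$, we claim that $K$ and $\tau$ can be chosen so that
\begin{equation}\label{trilinear}
|T(v,w,w)|\leq\delta\,\|v\|_\infty\|w\|^2\quad\text{for all } v,w\in\R^I .
\end{equation}
We separate small and large entries, in the spirit of \cite{fks89}. Let $\|v\|_\infty\leq1$ and $\|w\|=1$. Define
\[
A(w',w''):=\av\frac16\sum_{i,j\in c,\ i\neq j}|w'_i||w''_j| ,
\]
so that $|T(v,w',w'')|\leq A(w',w'')\leq\|w'\|\|w''\|$. For $l\in\{1,\dots,K\}$, write $w=w^-+w^0+w^+$, where the three parts collect the entries with modulus in $[0,K^l]$, $(K^l,K^{l+1}]$ and $(K^{l+1},\infty)$. Choose $l$ such that $\|w^0\|^2\leq1/K$. Then removing $w^0$ changes $T(v,w,w)$ by at most $2/\sqrt K$. By (b), and since $|w_i^+|\leq w_i^2/K^{l+1}$,
\[
|T(v,w^-,w^-)|\leq\frac{4K^{2K}}{\sqrt\Delta},\qquad
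A(w^-,w^+)\leq K^l\sum_i\frac{d_i}{3m}|w^+_i|\leq\frac1K .
\]
Since $d_i/(3m)\geq1/(6n)$, the support $S$ of $w^+$ has at most $6n/K^4$ elements. Form a multigraph on $S$ by joining two elements once for each clause containing both. By (c), every nonempty $S'\subset S$ spans at most $3\tau|S'|$ edges, so it contains a vertex of degree at most $6\tau$ within $S'$. Removing such vertices one at a time, we orient the edges so that vertex $i$ has out-degree at most $6\tau\leq6d_i/K$. Its in-degree is at most $2d_i$. The Cauchy--Schwarz inequality gives
\[
A(w^+,w^+)=\frac1{3m}\sum_{i\to j}|w_i||w_j|\leq\frac1{3m}\Big(\sum_i\frac{6d_i}Kw_i^2\Big)^{1/2}\Big(\sum_j2d_jw_j^2\Big)^{1/2}=\sqrt{\frac{12}K} .
\]
Choosing first $K$ and then $\tau$ large proves \eqref{trilinear}.

For general $v$, apply \eqref{trilinear} to the entries of modulus at most $\delta^{-2/3}$. Every other entry satisfies $|v_i|\leq\delta^{1/3}|v_i|^{3/2}\leq3\delta^{1/3}|v_c|^{3/2}$ for each $c\ni i$, and we bound its contribution clause by clause. With $\eta:=3\delta^{1/3}$, this gives
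\begin{equation}\label{weighted}
|T(v,w,w)|\leq\eta\,\av\big(1+|v_c|^{3/2}\big)|w_c|^2\quad\text{for all } v,w\in\R^I .
\end{equation}

{\it Step 3: the forms.} For $x=(u,v)\in\R\times\R^I$, define
\[
|x|_c^2:=\tfrac12\big(u^2+|v_c|^2\big),\qquad N(x):=\av|x|_c^6,\qquad Q(x):=u^3\,T(v,v,v).
\]
Give weight $1/2$ to $u$ and weight $d_i/(6m)$ to $v_i$. Then $M=\av M_c$, where $M_c:=\frac12u^6+\frac16\sum_{i\in c}v_i^6$. Expanding the cube and using Jensen's inequality, we get $M_c/36\leq|x|_c^6\leq M_c$, which proves (B1). Differentiation gives
\[
N''(x)[y,y]\geq6\av|x|_c^4|y|_c^2,\qquad
N'(x)[x^5]=6\av|x|_c^4M_c\geq6\av|x|_c^{10}\geq6N(x)^{5/3}.
\]
If $u=0$, then $Q'(x)$ and $Q''(x)$ vanish. By homogeneity it suffices to prove the remaining inequalities of (B2) and (B3) for $u=1$. For $y=(\lambda,w)$,
\[
Q''(x)[y,y]=6\,T(v,\lambda v,\lambda v)+18\,T(v,\lambda v,w)+6\,T(v,w,w).
\]
We have $1+|v_c|^{3/2}\leq4|x|_c^2$ and $\lambda^2|v_c|^2+|w_c|^2\leq4|x|_c^2|y|_c^2$. By \eqref{weighted} and polarization,
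\[
|Q''(x)[y,y]|\leq15\eta\,\av\big(1+|v_c|^{3/2}\big)\big(\lambda^2|v_c|^2+|w_c|^2\big)\leq40\eta\,N''(x)[y,y].
\]
Next, $Q'(x)[x^5]=3T(v,v,v)+3T(v^5,v,v)$ and $|(v^5)_c|\leq9|v_c|^5$. So \eqref{weighted} gives, with absolute constants $C$ and $C'$,
\[
|Q'(x)[x^5]|\leq C\eta\,\av\big(1+|v_c|^{19/2}\big)\leq C'\eta\,N'(x)[x^5].
\]
Taking $\delta$ small in terms of $\eps$ proves (B2) and (B3).

Finally, use the pseudo-expectation of (a), with the substitution $x=(1,\xi)$. Modulo the equations of (a), we have $|x|_c^2=1$, and $s_c\xi_j\xi_k=\xi_i$ for $c=\{i,j,k\}$. Therefore
\[
N=Q=1,\qquad \partial_uN=\partial_uQ=3,\qquad \partial_{v_i}N=\partial_{v_i}Q=\frac{d_i}m\,\xi_i .
\]
These are the equations of (B4). They follow from those of (a) through multiples of degree at most six, so they are satisfied at order $\lfloor\alpha n\rfloor-3$. The dimension is at most $n+1$. Both $\alpha$ and the threshold on $n$ depend only on $\eps$, so we can reach order $r$ with $n+1\leq C_\eps r$. \hfill$\Box$

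\end{document}
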